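\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\linf}[1]{\|#1\|_{\infty}}
\newcommand{\lone}[1]{\|#1\|_{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{con}{Condition}

\begin{document}

\title{\bf A short proof of sign consistency for log contrast models with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compositional covariates are often measured with error. The Eric Lasso of Tan, Xue, Yang and Zhan fits a sparse log contrast model to such data, and their main theorem gives an $l_\infty$ error bound and sign consistency. We give a short proof that uses one concentration event and one fixed projection of the optimality equation. It constructs no candidate solution and inverts no random matrix. It also reduces the constant $9/2$ to $5/4$ and the sparsity factor $(s-1)^4$ to $s^2$. One correction is necessary. The original error bound is stated without the minimum signal condition that its proof uses, and we show by an example that it is false in that form. Our bound holds for all signal sizes and has an additional term that vanishes under that condition.
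\end{abstract}

\section{Introduction}\label{sec:intro}

Sequencing experiments usually reveal only the proportions of the components in a sample. The standard regression model for such covariates is the log contrast model \citep{aitchison1984}, whose coefficients sum to zero. \citet{lin2014} established sign consistency of the Lasso under this constraint when the proportions are observed exactly. For unconstrained covariates observed with error, corrected estimators have been studied by \citet{rosenbaum2010}, \citet{loh2012}, \citet{sorensen2015} and \citet{datta2017}, the last of whom introduced the convex CoCoLasso.

\citet{tan2024} joined these two lines of work in the Error-in-composition (Eric) Lasso. Their Theorem 1 gives an $l_\infty$ error bound and sign consistency; all our references are to the arXiv version. The proof adapts that of CoCoLasso and is of primal--dual witness type \citep{wainwright2009}. It shows that a block of the estimated Gram matrix is invertible and uses the inverse to construct a candidate solution. It then bounds the perturbations of that inverse and of the irrepresentability matrix in order to verify optimality. More recently, \citet{li2026} analyzed a tree-aggregated estimator for the same kind of data. They obtain error bounds under a compatibility condition and recover groups after thresholding, which is a different guarantee from exact sign recovery.

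In this article, we take an arbitrary minimizer and write its optimality equation in terms of the \emph{true} Gram matrix, with all the randomness in one remainder. We then project the minimizer onto the true model. The optimality equation bounds the error of this projection directly. The same equation shows that a minimizer whose projection has the correct signs is equal to its projection. These two facts prove the theorem, and none of the perturbation steps above is needed.

The ingredients have precedents. Pairing the optimality equation with the residual of a projection is the anti-projection argument of \citet[Lemmas 6.1 and 6.2]{vandegeer2009}, which is the closest earlier proof to ours. Those lemmas concern the noiseless unconstrained Lasso and exclude false positives under conditions on all sign patterns. Bounding the effect of a matrix error through the $l_1$ norm of the coefficients goes back to \citet{rosenbaum2010}, and our treatment of the positive semi-definite surrogate is that of \citet{datta2017}. What we add is to examine the signs of the projection instead of those of the minimizer. This makes a condition on one sign pattern sufficient, and it quantifies the loss when some signals are weak.

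Section \ref{method} recalls the model and the estimator. Section \ref{thm} states the theorem and compares it with the original. Section \ref{example} shows that the original error bound fails for weak signals, and Section \ref{dis} concludes. The complete proof of the theorem is Section A of the supplementary materials. Section B verifies the example and the remarks.

\section{Methods}\label{method}

\subsection{Preliminaries}

Let $X\in\R^{n\times p}$ be the fixed matrix of column-centered log proportions. Assume that its columns satisfy $\max_j\|X_j\|_2^2\le n$, and put $\Sigma=X^TX/n$. The log contrast model is
\[
y=X\beta^*+w,\qquad \beta^*\in H=\{\beta\in\R^p:\one^T\beta=0\},\qquad w\sim N(0,\sigma^2I_n).
\]
Let $S$ be the support of $\beta^*$, let $s=|S|$, and let $z=\sgn(\beta^*)$, so that $z_{S^c}=0$. Following \citet{tan2024}, we label the components so that $p\in S$. The constraint then forces $s\ge2$. We write $e_j$ for the $j$th unit vector and $x_+=\max(x,0)$. For a matrix, $\linf{\cdot}$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

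\subsection{Measurement errors and the Eric Lasso}

Multiplicative errors in the proportions are additive on the scale of log contrasts. As in the analysis of \citet{tan2024}, the observed design is therefore $Z=X+B$. The matrix $B$ is independent of $w$, and its rows are independent copies of a centered vector with covariance $\Sigma_B$ and sub-Gaussian parameter $\tau^2$. We use sub-Gaussianity only in the form $Ee^{tB_{ij}}\le e^{\tau^2t^2/2}$ for $t\in\R$. Define
\[
\hat\Sigma=\frac1nZ^TZ-\Sigma_B,\qquad
\tilde\Sigma\in\mathop{\arg\min}_{K\succeq0}\|K-\hat\Sigma\|_{\max},\qquad
\tilde\rho=\frac1nZ^Ty.
\]
The Eric Lasso is a solution of
\begin{equation}\label{eric}
\min_{\beta\in H}L(\beta),\qquad
L(\beta)=\frac12\beta^T\tilde\Sigma\beta-\tilde\rho^T\beta+\lambda\lone{\beta}.
\end{equation}
Substituting $\beta_p=-\sum_{j<p}\beta_j$ gives problem (6) of \citet{tan2024}.

\medskip
\textbf{\emph{Remark 1}}:
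Theorem \ref{main} also holds for two variants. First, $\Sigma_B$ may be replaced by $B_o^TB_o/n$, where $B_o$ is an observed copy of $B$. Second, if the corrupted proportions are renormalized, then $Z$ differs from $X+B$ by a constant in each row. In that case the theorem holds for the estimator computed from $ZJ$ and $J\Sigma_BJ$, where $J=I_p-\one\one^T/p$.

\section{Theoretical analysis}\label{thm}

Let $D$ be the $p\times(s-1)$ matrix with columns $e_j-e_p$, $j\in S\setminus\{p\}$. Its range is the true model $V=\{\beta\in H:\beta_{S^c}=0\}$. We use the two conditions of \citet{tan2024}.

\begin{con}\label{con1}
The smallest eigenvalue of $\Sigma_{SS}$ is positive.
\end{con}

Under Condition \ref{con1} we can define the deterministic matrix
\[
A=D(D^T\Sigma D)^{-1}D^T .
\]

\begin{con}\label{con2}
For some $\xi\in(0,1]$ and all $j\notin S$,
\[
|(e_j-e_p)^T\Sigma Az+z_p|\le1-\xi .
\]
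\end{con}

In the notation of \citet{tan2024}, $D^T\Sigma D$ is $\Sigma^p_{SS}$, the vectors $(e_j-e_p)^T\Sigma D$ are the rows of $\Sigma^p_{S^cS}$, and $D^Tz$ is $\sgn(\beta^*_{S-p})-\sgn(\beta^*_p)1_{s-1}$. Thus Condition \ref{con2} is exactly their Condition 2. It is due to \citet{lin2014} and is the compositional form of the irrepresentable condition of \citet{zhao2006}. Put
\begin{gather*}
\phi=\linf{A},\qquad \nu=\max_{1\le j\le p}\sum_{k\in S}|\Sigma_{jk}|,\qquad \kappa=2+2\nu\phi,\\
M=\max(1,\linf{\beta^*}),\qquad \zeta=\max(\tau^4,\sigma^4,1).
\end{gather*}
The quantities $\phi$, $\nu$ and $\zeta$ are the same as theirs.

\begin{theorem}[error bound and sign consistency]\label{main}
Assume Conditions \ref{con1} and \ref{con2}, and let
\begin{equation}\label{range}
\lambda>0,\qquad 0<\eps\le\min\Big(\zeta^{1/2},\frac{\lambda\xi}{2\kappa M}\Big).
\end{equation}
With probability at least $1-Cp^2\exp(-cns^{-2}\eps^2\zeta^{-1})$, where $C$ and $c$ are universal positive constants, problem \eqref{eric} has a solution and every solution $\hat\beta$ has the following properties.

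\noindent(a) $l_\infty$-loss:
\[
\linf{\hat\beta-\beta^*}\le\frac54\phi\lambda+\frac{4\kappa}{\xi}\Delta,
\qquad\text{where}\quad
\Delta=\sum_{j\in S}\Big(\frac54\phi\lambda-|\beta_j^*|\Big)_+ .
\]
(b) Sign consistency: if $\min_{j\in S}|\beta^*_j|>5\phi\lambda/4$, then $\linf{\hat\beta-\beta^*}\le5\phi\lambda/4$ and $\sgn(\hat\beta)=\sgn(\beta^*)$.
\end{theorem}

\textbf{\emph{Remark 2}}:
Theorem 1 of \citet{tan2024} takes $\lambda\le\tau^2$ and $\eps\le\min\{\eps_1,\lambda/(\lambda\eps_2+\eps_3)\}$, where the $\eps_i$ are positive constants depending on the model. Its failure probability is
\[
\delta_1=Cp^2\exp\{-cn(s-1)^{-4}\eps^2\zeta^{-1}\}+Cp\exp(-cns^{-2}\lambda^2\xi^2\zeta^{-1}).
\]
It asserts that some solution satisfies $\linf{\hat\beta_S-\beta^*_S}\le9\phi\lambda/2$, and that this solution has the correct signs if
\begin{equation}\label{betamin}
\min_{j\in S}|\beta_j^*|>9\phi\lambda/2 .
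\end{equation}
Under \eqref{betamin}, both assertions follow from Theorem \ref{main}(b) with $\eps_1=\eps_2=1$ and $\eps_3=2\kappa M/\xi$, because $s^2\le4(s-1)^4$. The second term of $\delta_1$ and the restriction on $\lambda$ are not needed. The original statement also asserts the error bound when \eqref{betamin} fails. We do not prove that assertion, because it is false (Section \ref{example}). The original proof uses \eqref{betamin} for both assertions: its Part I ends by identifying the signs, and its Part II needs those signs to apply Condition \ref{con2}.

\medskip
\textbf{\emph{Remark 3}}:
The range \eqref{range} contains every $\eps$ that meets the requirements of the original proof, so the gain from $(s-1)^4$ to $s^2$ is not offset by a smaller $\eps$. Suppose that $\phi$, $\nu$, $M$, $\zeta$ and $1/\xi$ are bounded. Then a suitable $\lambda$ gives sign consistency when $s^2\log p/n\to0$ and $\min_{j\in S}|\beta_j^*|\gg s(\log p/n)^{1/2}$. This is the scaling obtained by \citet{datta2017} without the zero-sum constraint.

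\medskip
\textbf{\emph{Remark 4}}:
If Condition \ref{con2} holds for every nonconstant pattern $z_S\in\{-1,1\}^S$, then $\hat\beta_{S^c}=0$ and the term involving $\Delta$ can be deleted from (a), whatever the signal sizes. \citet{datta2017} assume a uniform condition of this kind, which explains why their error bound needs no minimum signal condition.

\section{A counterexample for weak signals}\label{example}

Under Conditions \ref{con1} and \ref{con2} alone, no universal multiple of $\phi\lambda$ bounds the error.

\begin{proposition}\label{counter}
Let $m\ge4$ be an integer, let $p=2m+4$, and let $\tau>0$. There are fixed $\Sigma$, $\beta^*$ and $\lambda\in(0,\tau^2]$, and centered log compositional designs with Gram matrix $\Sigma$ and arbitrarily large $n$, with the following properties. The columns satisfy $\|X_j\|_2^2\le n$, Conditions \ref{con1} and \ref{con2} hold with $\xi=1$, and $\phi\lambda<2$. For any fixed error distributions allowed in Section \ref{method}, including $B=0$,
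\[
\linf{\hat\beta_S-\beta^*_S}\to1+m/2
\]
in probability as $n\to\infty$, uniformly over the solutions of \eqref{eric}.
\end{proposition}

For $m=18$ the error tends to $10$, whereas $9\phi\lambda/2<9$. The model parameters do not change with $n$, so $\eps$ can be held fixed and $\delta_1\to0$. This contradicts the unconditional error bound recalled in Remark 2, for any choice of the constants $\eps_i$. In the example, the penalty sets the weak coefficients to zero and destroys the cancellation on which Condition \ref{con2} depends. Inactive components then enter the fit and displace the strong coefficients.

\section{Discussion}\label{dis}

The zero-sum constraint adds a multiple of $\one$ to the optimality equation, and both of our uses of that equation annihilate it. This is why the constraint costs no additional power of $s$. The measurement errors enter only through one bound on a remainder. The argument therefore applies to any positive semi-definite surrogate for which that bound is available. We have not examined whether the remaining factor $s^2$ is necessary.

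\clearpage
\noindent{\LARGE Supplementary Materials}

\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{A Proofs}

All the randomness is carried by the remainder
\[
r(\beta)=\tilde\rho-\tilde\Sigma\beta+\Sigma(\beta-\beta^*).
\]
We use two standard facts \citep[Sections 2.7 and 2.8]{vershynin2018}, in which $C$ and $c$ denote universal constants. First, the centered product of two sub-Gaussian variables with parameters $\tau_1^2$ and $\tau_2^2$ has sub-exponential norm at most $C\tau_1\tau_2$. Second, by Bernstein's inequality, an average of $n$ independent centered variables with sub-exponential norms at most $K$ exceeds $\eta$ in absolute value with probability at most $2\exp\{-cn\min(\eta^2/K^2,\eta/K)\}$.

\begin{lemma}\label{lem:r}
Let $0<\eps\le\zeta^{1/2}$. With probability at least $1-Cp^2\exp(-cns^{-2}\eps^2\zeta^{-1})$, we have $\linf{r(\beta)}\le M\eps$ for all $\beta$ with $\lone{\beta}\le2\lone{\beta^*}$.
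\end{lemma}

\begin{proof}
Put $\eta=\eps/(14s)\le\zeta^{1/2}$. The entries of $X^TB/n$ and $X^Tw/n$ are sub-Gaussian with parameter at most $\zeta/n$. Bernstein's inequality applies to the entries of $B^Tw/n$ and $B^TB/n-\Sigma_B$ with $K=C\zeta^{1/2}$. By a union bound, all these entries lie in $[-\eta,\eta]$ with probability at least $1-8p^2\exp(-cn\eta^2/\zeta)$.

On this event $\|\hat\Sigma-\Sigma\|_{\max}\le3\eta$. Since $\Sigma\succeq0$ is a competitor in the definition of $\tilde\Sigma$, it follows that $\|\tilde\Sigma-\Sigma\|_{\max}\le6\eta$. The identity
\[
r(\beta)=\frac1n(B^TX\beta^*+X^Tw+B^Tw)-(\tilde\Sigma-\Sigma)\beta
\]
now gives $\linf{r(\beta)}\le(2+13\lone{\beta^*})\eta\le14sM\eta=M\eps$.
\end{proof}

By the definition of $A$, we have $A\one=0$, $A\Sigma D=D$ and $D^T\Sigma(I-A\Sigma)=0$. Thus $A\Sigma$ is a projection onto $V$, and its residuals are $\Sigma$-orthogonal to $V$.

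\begin{lemma}\label{lem:d}
For $\beta\in H$, the residual $d=\beta-A\Sigma\beta$ satisfies
\[
|z^Td|\le(1-\xi)\lone{\beta_{S^c}},\qquad \lone{d}\le\kappa\lone{\beta_{S^c}}.
\]
\end{lemma}

\begin{proof}
The vector $\beta-\sum_{j\notin S}\beta_j(e_j-e_p)$ lies in $V$. Hence $d=\sum_{j\notin S}\beta_jd_j$, where $d_j=(I-A\Sigma)(e_j-e_p)$. Condition \ref{con2} says precisely that $|z^Td_j|\le1-\xi$. Since $A$ is symmetric and vanishes outside $S\times S$, we also have $\lone{d_j}\le2+2\phi\nu=\kappa$.
\end{proof}

\subsection*{Proof of Theorem 1}

We work on the event of Lemma \ref{lem:r}. By \eqref{range},
\begin{equation}\label{small}
\linf{r(\beta)}\le\frac{\lambda\xi}{2\kappa}\le\frac\lambda4
\qquad\text{whenever }\lone{\beta}\le2\lone{\beta^*}.
\end{equation}
Since $\tilde\Sigma\succeq0$, every $\beta$ satisfies
\[
L(\beta)-L(\beta^*)\ge-r(\beta^*)^T(\beta-\beta^*)+\lambda(\lone{\beta}-\lone{\beta^*})
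\ge\frac\lambda4(3\lone{\beta}-5\lone{\beta^*}).
\]
So $L$ attains its minimum on $H$, and every minimizer $\hat\beta$ has $\lone{\hat\beta}\le2\lone{\beta^*}$. Fix a minimizer. Then \eqref{small} applies to $r=r(\hat\beta)$, and the optimality equation reads
\begin{equation}\label{kkt}
\Sigma(\hat\beta-\beta^*)=r-\lambda\hat z+\mu\one,
\end{equation}
where $\mu\in\R$, $\linf{\hat z}\le1$ and $\hat z^T\hat\beta=\lone{\hat\beta}$. Write $\hat\beta=\bar\beta+d$ with $\bar\beta=A\Sigma\hat\beta\in V$.

\subsection*{Part I: the projection}

Multiplying \eqref{kkt} by $A$ gives $\bar\beta-\beta^*=A(r-\lambda\hat z)$. Therefore
\begin{equation}\label{proj}
\linf{\bar\beta-\beta^*}\le5\phi\lambda/4 .
\end{equation}

\subsection*{Part II: the residual}

Multiply \eqref{kkt} by $d^T$. The left side becomes $d^T\Sigma d\ge0$, because $\bar\beta-\beta^*\in V$. Also $d^T\one=0$. By \eqref{small} and Lemma \ref{lem:d},
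\[
\hat z^Td\le\frac{r^Td}{\lambda}\le\frac\xi2\lone{\hat\beta_{S^c}}.
\]
In the other direction, $\lone{\hat\beta}\ge\lone{\hat\beta_{S^c}}+z^Td+z^T\bar\beta$, so Lemma \ref{lem:d} gives
\[
\hat z^Td\ge\lone{\hat\beta}-\lone{\bar\beta}\ge\xi\lone{\hat\beta_{S^c}}+z^T\bar\beta-\lone{\bar\beta}.
\]
Together these yield
\begin{equation}\label{res}
\frac\xi2\lone{\hat\beta_{S^c}}\le\lone{\bar\beta}-z^T\bar\beta=2\sum_{j\in S}(-z_j\bar\beta_j)_+ .
\end{equation}
By \eqref{proj}, $z_j\bar\beta_j\ge|\beta_j^*|-5\phi\lambda/4$ for $j\in S$, so the right side is at most $2\Delta$. Hence $\lone{d}\le\kappa\lone{\hat\beta_{S^c}}\le4\kappa\Delta/\xi$, which with \eqref{proj} proves (a). Under the hypothesis of (b) we have $\Delta=0$. Then $\hat\beta=\bar\beta$ vanishes outside $S$, and by \eqref{proj} it has the signs of $\beta^*$ on $S$. \qed

\section*{B Additional results}

Nothing in this section is used in the proof of Theorem \ref{main}.

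\subsection*{Proof of Proposition 1}

\emph{The limiting problem.}
Let $a=(m,-1,\dots,-1)^T\in\R^{m+1}$ and $\gamma=1/2-3/(2m)\in(0,1/2)$. In dimension $m+2$, define
\begin{gather*}
\Gamma=\begin{pmatrix}1+a^Ta&a^T\\ a&I_{m+1}\end{pmatrix}\succ0,\\
\theta^*=(0,\,2+m/2,\,\gamma,\dots,\gamma)^T,\qquad
\theta^\circ=(1/2,\,1,\,0,\dots,0)^T.
\end{gather*}
Multiplication gives $\Gamma(\theta^*-\theta^\circ)=(1,1,\gamma+1/2,\dots,\gamma+1/2)^T$, which is a subgradient of the $l_1$ norm at $\theta^\circ$. Put
\[
\Sigma_0=\mathrm{diag}(\Gamma,\Gamma),\qquad \beta^*=(\theta^*,-\theta^*),\qquad \beta^\circ=(\theta^\circ,-\theta^\circ).
\]
Both vectors lie in $H$, and $z^\circ=\Sigma_0(\beta^*-\beta^\circ)$ is a subgradient of the $l_1$ norm at $\beta^\circ$. Moreover, $\linf{\beta^\circ_S-\beta^*_S}=1+m/2$.

\emph{The design.}
Stack $\sqrt p\,\Sigma_0^{1/2}$ and its negative to form $W\in\R^{2p\times p}$. Its columns are centered and $W^TW/(2p)=\Sigma_0$. For $t>0$, let $X$ be the column-centered logarithm of the compositions $U_{ij}=e^{tW_{ij}}/\sum_ke^{tW_{ik}}$. Then $Xv=tWv$ for $v\in H$, so
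\begin{equation}\label{form}
u^T\Sigma v=t^2u^T\Sigma_0v\qquad(u,v\in H).
\end{equation}
As $t\to0$, $X/t\to WJ$ with $J=I_p-\one\one^T/p$. The kernel of $WJ$ is spanned by $\one$ and so contains no nonzero vector supported on $S$. We can therefore fix $t\le\tau$ so small that Condition \ref{con1} and the bound on the columns hold. Set $\lambda=t^2$.

Since $(\Sigma_0)_{SS}=I_s$, equation \eqref{form} shows that $\lambda A$ is the Euclidean projection onto $V$. Hence $\phi\lambda=2(1-1/s)<2$. Here $z\in V$, so $\lambda Az=z$, and for $j\notin S$,
\[
(e_j-e_p)^T\Sigma Az+z_p=(e_j-e_p)^T\Sigma_0z+z_p=\pm a^T\one=0 .
\]
Thus Condition \ref{con2} holds with $\xi=1$. Repeating all rows equally often makes $n$ arbitrarily large and leaves $\Sigma$ unchanged.

\emph{Convergence.}
Fix any $\eps$ satisfying \eqref{range}. By Section A, with probability tending to one, solutions exist and each satisfies \eqref{kkt} with $\linf{r}\le M\eps$. Multiply \eqref{kkt} by $h^T$, where $h=\hat\beta-\beta^\circ\in H$. By \eqref{form} and the monotonicity of subgradients,
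\[
\lambda h^T\Sigma_0h=r^Th-\lambda(\hat z-z^\circ)^Th\le M\eps\lone{h}.
\]
Since $\Sigma_0\succ0$ is fixed and $\eps$ can be arbitrarily small, $h\to0$ in probability, uniformly over the solutions. \qed

\subsection*{Details for the remarks}

\emph{Remark 1.}
For an estimated covariance, add the entries of $B_o^TB_o/n-\Sigma_B$ to the union bound in Lemma \ref{lem:r}. Then $6\eta$ becomes $8\eta$, and $\eta=\eps/(18s)$ gives the same conclusion.

For renormalized data, $ZJ=XJ+BJ$ and $y=XJ\beta^*+w$. Multiplication by $J$ at most doubles the bound on the column norms and the sub-Gaussian scale $\tau$. So Lemma \ref{lem:r} holds, with a smaller $c$, when $J\Sigma J$ replaces $\Sigma$ in the definition of $r$. For $v\in H$, the vectors $J\Sigma Jv$ and $\Sigma v$ differ by a multiple of $\one$. Hence \eqref{kkt} holds with a different $\mu$, and the rest of the proof is unchanged.

\emph{Remark 3.}
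Let $\psi=\linf{\Sigma_{SS}}$. Among the requirements of the proof in \citet{tan2024} are
\[
\eps\le\tau^2,\qquad \eps\le\frac{\lambda\xi}{2\kappa},\qquad
\Big(\frac{5\lambda}2+\psi\linf{\beta^*}\Big)(4\nu\phi^2+2\phi)\eps\le\frac{\lambda\xi}4 .
\]
From $A\Sigma\beta^*=\beta^*$ we get $\phi\psi\ge1$, so the third inequality implies $\kappa\linf{\beta^*}\eps\le\lambda\xi/4$. The three together therefore imply \eqref{range}.

\emph{Remark 4.}
Lemma \ref{lem:d} and \eqref{res} hold for any $z$ with $z_S\in\{-1,1\}^S$ and $z_{S^c}=0$ that satisfies Condition \ref{con2}. The entries of $\bar\beta$ sum to zero, so some nonconstant pattern has $z^T\bar\beta=\lone{\bar\beta}$. For this pattern \eqref{res} gives $\hat\beta_{S^c}=0$. Hence $\hat\beta=\bar\beta$, and \eqref{proj} is the required bound.

\end{document}
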